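# Rigidity of Exactly Diagonal Gram Matrices in Jacobi Weighted Histopolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the weighted integrals of the first $N$ Jacobi polynomials over a family of intervals, with the same parameters $\alpha,\beta>-1$ in the basis and in the weight. We ask when the Gram matrix of these data is diagonal and nonsingular for some positive row weights. For $N\ge35$ we find all solutions consisting of $N$ compact intervals in $(-1,1)$: the parameters must be $\alpha=\beta=-\frac12$, the cells must have a common angular length, and their angular midpoints must carry a Chebyshev quadrature formula exact to degree $2N-3$. Without row weights, the construction of Guessab, Nudo and Serra-Capizzano is then the only solution. For every other pair $(\alpha,\beta)$ and every $N\ge3$, the least number of compact intervals in $(-1,1)$ that is needed lies between $(N+1)(N-3)/32$ and $N(N+1)/2$. If the cells may contain $\pm1$, then $2N-2$ cells suffice for these pairs, whereas $N$ cells do not once $N$ exceeds a bound depending on $\alpha$ and $\beta$.

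**Keywords** Histopolation · Gram matrix · Jacobi polynomials · Discrete orthogonality · Polynomial method

**Mathematics Subject Classification** 65D05 · 33C45

## 1 Introduction

A measuring device usually records the mean of a signal over a region rather than its value at a point. *Histopolation* recovers a polynomial from such means [3], and *weighted histopolation* does so when the means are taken against a density. The stability of the recovery is governed by the singular values of a moment matrix. For Jacobi weights, their asymptotic distribution is studied in [8,10]. At a fixed matrix size they are known exactly whenever the Gram matrix is diagonal. For point data, Gaussian quadrature makes the weighted Gram matrix of the orthogonal polynomials diagonal for every weight. It is natural to ask whether well-chosen intervals can do the same.

The known examples rest on discrete trigonometric orthogonality. Bruni Bruno and Serra-Capizzano [4] treat the constant weight with the Chebyshev basis of the second kind. Guessab and Nudo [7] treat derivative data on Chebyshev–Lobatto cells.

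The work closest to ours is that of Guessab, Nudo and Serra-Capizzano [9, Section 3]. They use the weight
$$\omega_{\alpha,\beta}(x)=(1-x)^\alpha(1+x)^\beta,\qquad \alpha,\beta>-1,$$
its own orthogonal polynomials $P_k^{(\alpha,\beta)}$, and the cells
$$s_i=[\cos(\tau_i+\rho),\cos(\tau_i-\rho)],\qquad \tau_i=\frac{(2i-1)\pi}{2N},\quad 1\le i\le N,\qquad 0<\rho<\frac{\pi}{2N}.\tag{1}$$
They prove that the Gram matrix of the cell averages is diagonal and nonsingular if $\alpha=\beta=-\frac12$. Conversely, if $N\ge3$ and it is diagonal *for every* $\rho$, then $\alpha=\beta=-\frac12$. This converse concerns cells built around Chebyshev nodes. It leaves open whether other Jacobi weights have diagonalizing cells of their own.

Here we keep the same weight and basis, but allow arbitrary intervals and arbitrary positive row weights. For $N\ge35$ we classify all diagonal configurations of $N$ cells inside $(-1,1)$ (Theorem 3). In particular, without row weights, diagonality forces both $\alpha=\beta=-\frac12$ and the cells (1) (Corollary 1). The obstruction for the other Jacobi weights survives substantial oversampling: the least number of cells inside $(-1,1)$ has exact order $N^2$ (Theorem 2). For these weights and large $N$, a square configuration remains impossible when the cells may contain $\pm1$ (Theorem 5). We also show that, for the cells (1) and every $N\ge3$, one value of $\rho$ suffices in the converse of [9] (Theorem 4).

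Our main tool is the wave operator built from the Jacobi differential equation. Its use for bilinear expansions goes back at least to Bochner [2]; see also Bakry and Huet [1]. We combine it with a vanishing polynomial of least degree, a device familiar from the polynomial method in incidence geometry [11]. The outcome is a finite analogue of the principle that a measure satisfying a linear differential equation can concentrate only in characteristic directions; compare [5].

Section 2 derives the wave identity, and Section 3 proves the quadratic bounds. Section 4 contains the classification, and Section 5 treats cells containing an endpoint.

## 2 A wave identity for diagonal configurations

Throughout, $N\ge3$, and $\Pi_k$ denotes the polynomials of degree at most $k$. We write
$$\omega=\omega_{\alpha,\beta},\qquad \omega_+=(1-x^2)\omega,\qquad P_k=P_k^{(\alpha,\beta)},\qquad u_k=P_k^{(\alpha+1,\beta+1)}.$$
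Note that $\omega_+(\pm1)=0$. With $\lambda_k=k(k+\alpha+\beta+1)$, we have the classical identities [12, Chapter 4]
$$(\omega_+P_k')'=-\lambda_k\omega P_k,\qquad \int_a^bP_k\omega\,dx=-\frac1{2k}\big[\omega_+u_{k-1}\big]_a^b\quad(k\ge1).\tag{2}$$
Each $u_k$ is an eigenfunction of
$$L=(1-x^2)\partial_x^2+\big(\beta-\alpha-(\alpha+\beta+4)x\big)\partial_x.$$

Let $s_i=[a_i,b_i]$, $i=1,\dots,n$, be cells with $-1\le a_i<b_i\le1$. They may overlap. A cell is *interior* if it is contained in $(-1,1)$, and *centered* if $a_i=-b_i$. Define the masses and the $n\times N$ matrices $M$ and $H$ by
$$m_i=\int_{s_i}\omega\,dx,\qquad [M]_{i,k+1}=\int_{s_i}P_k\omega\,dx,\qquad [H]_{i,k+1}=\frac{[M]_{i,k+1}}{m_i},\qquad 0\le k\le N-1.$$
For $W=\operatorname{diag}(w_1,\dots,w_n)$ with $w_i>0$, set
$$G=M^\top WM=[G_{jk}]_{j,k=0}^{N-1}.$$
The cells and weights form a *diagonal configuration* if $G$ is diagonal and nonsingular. The choice $w_i=m_i^{-2}$ gives the matrix $H^\top H$ of [9].

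We represent the interior cells by the planar set
$$Z=\{(a_i,b_i): s_i\text{ is interior}\}.$$
Let $\mathcal P_k$ be the space of real symmetric polynomials in $x,y$ of degree at most $k$ in each variable. Equivalently, it consists of the polynomials of total degree at most $k$ in $X=x+y$ and $Y=xy$, so $\dim\mathcal P_k=\binom{k+2}2$. Degrees and factorizations of symmetric polynomials refer to $\mathbb R[X,Y]$. The pair $(X,Y)$ is a smooth coordinate system on $\{x<y\}$.

Put
$$\Delta=x-y,\qquad \square=L_x-L_y,\qquad \Gamma(g,h)=(1-x^2)g_xh_x-(1-y^2)g_yh_y.$$
The product rule gives
$$\square(fgh)=2f\,\Gamma(g,h)\quad\text{at every common zero of }g\text{ and }h.\tag{3}$$

**Lemma 1.** *If $G$ is diagonal, there are numbers $\nu_z>0$ such that*
$$\sum_{z\in Z}\nu_z\,\square(\Delta^3h)(z)=0\qquad\text{for all }h\in\mathcal P_{N-5}.\tag{4}$$

*Proof.* Consider the functional
$$\mathcal L(f)=\sum_iw_i\Big[\omega_+(a_i)^2f(a_i,a_i)+\omega_+(b_i)^2f(b_i,b_i)-\omega_+(a_i)\omega_+(b_i)\big(f(a_i,b_i)+f(b_i,a_i)\big)\Big].$$
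By (2), $\mathcal L(u_j(x)u_k(y))=4(j+1)(k+1)G_{j+1,k+1}$ for $j,k\le N-2$. The operator $\square$ multiplies $u_j(x)u_k(y)$ by a constant, which is zero when $j=k$. Hence $\mathcal L(\square f)=0$ whenever $f$ has degree at most $N-2$ in each variable.

For $f=\Delta^3h$, the polynomial $\square f$ is symmetric and vanishes on $x=y$. Since $\omega_+(a_i)\omega_+(b_i)$ is positive for interior cells and zero otherwise, (4) follows. ∎

We also need a classical property of plane complete intersections (see [6] for background).

**Lemma 2.** *Let $q,p\in\mathbb R[X,Y]$ be coprime, of degrees $r,e\ge1$. Every polynomial is congruent modulo $(q,p)$ to an element of $\mathcal P_{r+e-2}$.*

*Proof.* The homogenizations of $q$ and $p$ have finitely many common zeros in the complex projective plane. Choose a real linear form $\ell$ vanishing at none of them. On $\ell=0$ they restrict to binary forms with nonzero Sylvester resultant, which therefore generate all binary forms of degree $k\ge r+e-1$. Thus every ternary form of such a degree is congruent to a multiple of $\ell$.

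Iterate and dehomogenize. The image of $\mathcal P_k$ in $\mathbb R[X,Y]/(q,p)$ is then $\ell^{k-r-e+2}$ times the image of $\mathcal P_{r+e-2}$. The first image contains the second and has no larger dimension, so they coincide. ∎

## 3 A quadratic bound for interior cells

### 3.1 Characteristic curves

In the variables $x=\cos\theta$, $y=\cos\phi$, we have $\Gamma(g,g)=g_\theta^2-g_\phi^2$. The characteristic curves $\theta\pm\phi=\text{const}$ of $\square$ are described by the polynomials
$$q_c=x^2+y^2-2cxy+c^2-1=\big(c-\cos(\theta-\phi)\big)\big(c-\cos(\theta+\phi)\big).\tag{5}$$
Since $q_c=X^2-2(1+c)Y+c^2-1$, this polynomial is irreducible of degree two for $c\ne-1$, while $q_{-1}=(x+y)^2$. Set
$$T=\lfloor(N-3)/2\rfloor\ge (N-4)/2.$$

**Proposition 1.** *Assume that $G$ is diagonal and*
$$1\le|Z|<\frac{(N+1)(N-3)}{32}.\tag{6}$$
*Let $g$ be a nonzero symmetric polynomial of least degree $d$ vanishing on $Z$. Up to a constant, $g$ is a product of distinct factors, each equal to $x+y$ or to some $q_c$ with $|c|<1$. Moreover,*
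$$4d\le N-4,\qquad 2d\le T,\qquad |Z|>d(T-d).\tag{7}$$

*Proof.* **Step 1: the gradient of $g$ on $Z$.** Minimality gives $|Z|\ge\dim\mathcal P_{d-1}=d(d+1)/2$. By (6), $4d(4d+4)<(N-3)(N+1)$. Hence $4d\le N-4$ and $2d\le T$.

The polynomial $\Gamma(g,g)$ is antisymmetric, of degree at most $2d$ in each variable. So it equals $\Delta g_1$ with $g_1\in\mathcal P_{2d-1}$. Taking $h=g^2g_1$ in (4) and using (3), we get $\sum_z\nu_z\Delta(z)^4g_1(z)^2=0$. Thus $\Gamma(g,g)=0$ on $Z$.

By minimality, $g$ has no repeated factor. Fix an irreducible factor $q$ of degree $r$, and write
$$g=q\hat g,\qquad Z_q=\{z\in Z:\hat g(z)\ne0\}.$$
Then $q$ vanishes on $Z_q$. No nonzero polynomial of degree less than $r$ does so, since its product with $\hat g$ would vanish on $Z$. Applying this to a nonzero partial derivative of $q$ in $X$ or $Y$, we find $z_0\in Z_q$ with $\nabla q(z_0)\ne0$. From $\Gamma(g,g)=0$ on $Z$ we also obtain
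$$\Gamma(q,q)=0\ \text{ on }Z_q,\qquad q\,\Gamma(\hat g,\hat g)=0\ \text{ on }Z\setminus Z_q.\tag{8}$$

**Step 2: a divisibility property.** Let $E=T-d\ge d$. We claim that $q$ divides every $p\in\mathcal P_E$ vanishing on $Z_q$.

Suppose that it does not divide such a $p$. By Hermite interpolation in $(X,Y)$, choose a symmetric polynomial $h_0$, of any degree, such that
$$h_0=0\text{ on }Z_q,\qquad \nabla h_0=0\text{ on }Z_q\setminus\{z_0\},\qquad \Gamma(q,h_0)(z_0)\ne0.$$
Lemma 2, applied to $q$ and $p^2$, gives $h=h_0+h_1q+h_2p^2\in\mathcal P_{r+2E-2}$. The degree of $\hat g^2qh$ is at most $2d+2E-2\le N-5$. Hence (4) applies to $f=\Delta^3\hat g^2qh$. By (3) and (8),
$$\square f=2\Delta^3qh\,\Gamma(\hat g,\hat g)=0\ \text{ on }Z\setminus Z_q,\qquad \square f=2\Delta^3\hat g^2\,\Gamma(q,h_0)\ \text{ on }Z_q.$$
Exactly one term in (4) is therefore nonzero. This contradiction proves the claim, and consequently
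$$|Z_q|\ge\dim\mathcal P_E-\dim\mathcal P_{E-r}=rE-\frac{r(r-3)}2.\tag{9}$$

**Step 3: the degree of $q$.** No nonzero polynomial of degree less than $d-r$ vanishes on $\{z\in Z:q(z)\ne0\}$. This set therefore has at least $(d-r)(d-r+1)/2$ points, and it is disjoint from $Z_q$. Adding (9) gives
$$2|Z|\ge d(d+1)+2r(E-d+1).$$
Suppose that $2r\ge J:=E+2$. Since $J-d\ge2$ and $J+d=T+2\ge N/2$, we obtain
$$2|Z|\ge d(d+1)+J(J-d-1)=\frac{(J+d)^2}4+\frac{3(J-d)^2}4-(J-d)\ge\frac{N^2}{16},$$
contrary to (6). Hence $2r-1\le E$.

**Step 4: identification of $q$.** The polynomial $\Gamma(q,q)/\Delta\in\mathcal P_{2r-1}$ vanishes on $Z_q$. By Steps 2 and 3 it is divisible by $q$. Near $z_0$, the zero set of $q$ is thus a smooth arc on which $q_\theta^2=q_\phi^2\ne0$. So either $\theta-\phi$ or $\theta+\phi$ is constant on the arc.

As $0<\phi<\theta<\pi$, the cosine $c$ of this constant lies in $[-1,1)$. By (5), $q$ and $q_c$ have infinitely many common zeros, so $q$ divides $q_c$. This proves the factorization.

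Finally, $r\in\{1,2\}$, and (9) reads $|Z_q|\ge rE+1$. The sets $Z_q$ belonging to different factors are disjoint, so $|Z|>dE$. ∎

### 3.2 The role of the Jacobi parameters

Proposition 1 uses only the principal part of $\square$. The lower order terms single out the Chebyshev weight.

**Theorem 1.** *Let $(\alpha,\beta)\ne(-\frac12,-\frac12)$. If $G$ is diagonal and (6) holds, then $\alpha=\beta$ and every interior cell is centered.*

*Proof.* Put
$$\kappa(x)=(1-x)^{(2\alpha+3)/4}(1+x)^{(2\beta+3)/4},\qquad A=(\alpha+1)^2-\tfrac14,\qquad B=(\beta+1)^2-\tfrac14.$$
The Liouville form of the Jacobi operator [12, Section 4.24] is
$$Lu=\kappa^{-1}\partial_\theta^2(\kappa u)-\Big(\frac A{2(1-x)}+\frac B{2(1+x)}-\frac{(\alpha+\beta+3)^2}4\Big)u.$$
With $K=\kappa(x)\kappa(y)$ and $v=A(1+x)(1+y)-B(1-x)(1-y)$, this gives
$$\square f=K^{-1}(\partial_\theta^2-\partial_\phi^2)(Kf)-\frac{\Delta\,v}{2(1-x^2)(1-y^2)}\,f.\tag{10}$$
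By the assumption on $(\alpha,\beta)$, the polynomial $v\in\mathcal P_1$ is nonzero.

Let $q$ be a factor of $g$ as in Proposition 1, and keep the notation $r,\hat g,Z_q$. We construct a polynomial $f$ for which the first term of (10) vanishes on the curve $C=\{q=0\}\cap(-1,1)^2$. Define
$$R(x,y)=\frac{x-cy}{2(1-c^2)}\ \text{ if }q=q_c,\qquad R(x,y)=1+xy\ \text{ if }q=x+y.$$
Using $(x-cy)^2=q_c+(1-c^2)(1-y^2)$ in the first case, we find that on $C$
$$R(x,y)q_x=1-y^2,\qquad R(y,x)q_y=1-x^2,\qquad q_\theta^2=q_\phi^2\ne0.\tag{11}$$

Let $D_xF=\kappa(x)^{-1}\partial_x[(1-x^2)\kappa(x)F]$, and define $D_y$ in the same way. Thus $D_xF$ equals $(1-x^2)F_x$ plus $F$ times a linear polynomial in $x$. Set
$$F=\Delta^3\hat g^4v,\qquad \Sigma=R(x,y)D_xF+R(y,x)D_yF,\qquad f=(1-x^2)(1-y^2)F-\tfrac12q\Sigma.$$
By (11), on $C$ we have
$$\frac{(Kf)_x}{Kq_x}=R(x,y)D_xF-\frac\Sigma2,\qquad \frac{(Kf)_y}{Kq_y}=R(y,x)D_yF-\frac\Sigma2.$$
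These two expressions sum to zero. Write $q_\theta=\varepsilon q_\phi$ on $C$, with $\varepsilon=\pm1$ locally constant. It follows that $(\partial_\theta+\varepsilon\partial_\phi)(Kf)=0$ along $C$. The field $\partial_\theta-\varepsilon\partial_\phi$ is tangent to $C$, so $(\partial_\theta^2-\partial_\phi^2)(Kf)=0$ there. Hence
$$\square f=-\tfrac12\Delta^4\hat g^4v^2\quad\text{on }C.$$
Since $\hat g^3$ divides $f$, we also have $\square f=0$ on $Z\setminus Z_q$.

The polynomial $f$ is antisymmetric and divisible by $\Delta^2$, so it is $\Delta^3$ times a symmetric polynomial. Its degree in each variable is at most $4d+6-3r$. Lemma 1 therefore shows that
$$v=0\text{ on }Z_q,\qquad\text{provided that }4d+6-3r\le N-2.\tag{12}$$

If $r=2$, the proviso follows from (7). But no nonzero polynomial of degree less than $r$ vanishes on $Z_q$. Hence $g$ has no factor $q_c$. Thus $g$ is a constant multiple of $x+y$, and all interior cells are centered.

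Now $d=r=1$. By (7), $|Z|\ge2$, so (6) forces $N\ge10$ and (12) applies again. On $Z$ we have $v=(A-B)(1+xy)$ and $1+xy>0$. Hence $A=B$, that is, $\alpha=\beta$. ∎

### 3.3 The least number of interior cells

Let $n_{\alpha,\beta}(N)$ be the least number of cells in a diagonal configuration all of whose cells are interior. The construction (1) of [9] gives $n_{-1/2,-1/2}(N)=N$.

**Theorem 2.** *For $N\ge3$ and $(\alpha,\beta)\ne(-\frac12,-\frac12)$,*
$$\frac{(N+1)(N-3)}{32}\le n_{\alpha,\beta}(N)\le\frac{N(N+1)}2.$$

*Proof.* Suppose that the lower bound fails. By Theorem 1, $\alpha=\beta$ and all cells are centered. The column of $M$ belonging to $P_1$ is then zero, which contradicts nonsingularity.

For the upper bound, we write a Green function as a mixture of intervals and then use the convexity argument behind Tchakaloff's theorem [13]. The series
$$\psi_-(x)=\sum_{l\ge0}c_l\Big(\frac{1+x}2\Big)^l,\qquad c_0=1,\qquad c_{l+1}=\frac{1+\lambda_l}{(l+1)(l+\beta+1)}\,c_l>0,$$
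converges on $[-1,1)$ and solves $(\omega_+\psi')'=\omega\psi$. Exchanging $\alpha$ with $\beta$ and $x$ with $-x$ gives a second solution $\psi_+$. Both are positive, and $\psi_-'>0>\psi_+'$. Hence $C_0=\omega_+(\psi_-'\psi_+-\psi_-\psi_+')$ is a positive constant.

Let $\mathcal K(x,y)=\psi_-(\min\{x,y\})\,\psi_+(\max\{x,y\})$. By (2),
$$\big[\omega_+(\psi_\pm'P_k-\psi_\pm P_k')\big]'=(1+\lambda_k)\,\omega\psi_\pm P_k.$$
Integrating over $(-1,x)$ for $\psi_-$ and over $(x,1)$ for $\psi_+$, we get
$$\int_{-1}^1\mathcal K(x,y)P_k(y)\omega(y)\,dy=\frac{C_0}{1+\lambda_k}P_k(x).\tag{13}$$

Let $\mu$ be the restriction to $\{a<b\}$ of the positive measure
$$(\delta_{-1}+\psi_-'(a)\,da)\otimes(\delta_1-\psi_+'(b)\,db).$$
The intervals $[a,b]$ containing two distinct points $x,y\in(-1,1)$ have total measure $\mathcal K(x,y)$. Let $G(a,b)$ be the Gram matrix of the single cell $[a,b]$ with unit weight. By (13) and Fubini's theorem, $\bar G=\int G(a,b)\,d\mu$ is diagonal and positive definite. Absolute convergence follows from (13) with $k=0$.

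We claim that $\bar G$ lies in the convex cone $\mathcal C$ generated by the matrices $G(a,b)$ with $-1<a<b<1$. Otherwise, proper separation gives a linear functional $\Lambda$, not identically zero on $\mathcal C\cup\{\bar G\}$, with $\Lambda\ge0$ on $\mathcal C$ and $\Lambda(\bar G)\le0$. The function $\Lambda(G(a,b))$ is continuous and nonnegative on the closed triangle, and its $\mu$-integral is at most zero. As $\mu$ has positive density in the open triangle, this function vanishes identically. Then $\Lambda$ vanishes on $\mathcal C\cup\{\bar G\}$, a contradiction.

By Carathéodory's theorem for cones, $\bar G$ is a positive combination of at most $N(N+1)/2$ generators of $\mathcal C$. ∎

## 4 Classification of square configurations

### 4.1 Arbitrary interior cells

Every interior cell can be written uniquely as
$$s_i=[\cos(\tau_i+\rho_i),\cos(\tau_i-\rho_i)],\qquad 0<\rho_i<\min\{\tau_i,\pi-\tau_i\}.$$

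**Theorem 3.** *Let $N\ge35$ and $\alpha,\beta>-1$. Let $s_1,\dots,s_N$ be interior cells for which $M$ is nonsingular, and let $w_1,\dots,w_N>0$. The following statements are equivalent:*

1. *$M^\top WM$ is diagonal;*
2. *$\alpha=\beta=-\frac12$, $\rho_1=\dots=\rho_N$, and*
$$\sum_{i=1}^Nw_i\cos(l\tau_i)=0,\qquad l=1,\dots,2N-3.\tag{14}$$

*Proof.* For $\alpha=\beta=-\frac12$, the polynomial $P_k(\cos\theta)$ is a positive multiple of $\cos k\theta$. Up to positive factors, the columns of $M$ are then
$$(\rho_i)_i\quad(k=0),\qquad (\sin k\rho_i\cos k\tau_i)_i\quad(k\ge1).\tag{15}$$
Suppose also that the $\rho_i$ are equal. As $M$ is nonsingular, $G$ is diagonal exactly when $\sum_iw_i\cos j\tau_i\cos k\tau_i=0$ for $0\le j<k\le N-1$. This follows from (14) by the product formula for cosines. It also implies (14), on taking first $j=0$ and then $k=N-1$. It remains to show that statement 1 forces the Chebyshev parameters and equal half-lengths.

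**Step 1: one characteristic curve.** For $N\ge35$, condition (6) holds with $|Z|=N$. Theorem 2 gives $\alpha=\beta=-\frac12$. In Proposition 1, $d\ge3$ would imply
$$N>d(T-d)\ge3(T-3)\ge(3N-30)/2,$$
which is false. Also $g$ is not a constant multiple of $x+y$, since the column of $P_1$ is nonzero. So we may take $g=q_c$, with $c=\cos2\rho$ and $0<\rho<\pi/2$.

By (5), each cell is of exactly one of two types.

- A *regular* cell has $\rho_i=\rho$. We put $t_i=\tau_i\in(\rho,\pi-\rho)$ and $\varepsilon_i=1$.
- A *folded* cell has $\tau_i\in\{\rho,\pi-\rho\}$. We put $t_i=\rho_i\in(0,\rho)$ and $\varepsilon_i=-1$.

We must exclude folded cells. If $\rho\ge\pi/4$, the column $k=2$ in (15) is nonpositive. Being orthogonal to the positive column $k=0$, it would vanish. Hence $\rho<\pi/4$.

**Step 2: two linear relations.** For distinct $a,b\in\{2,4,\dots,12\}$, the orthogonality of the columns $(a+b)/2$ and $|a-b|/2$ reads
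$$\sum_iw_i(\cos a\rho_i-\cos b\rho_i)(\cos a\tau_i+\cos b\tau_i)=0.\tag{16}$$
This holds trivially for $a=b$. Let $\mathcal T$ be the span of $\cos2t,\cos4t,\dots,\cos12t$. For $P\in\mathcal T$, define
$$P^*(t)=\tfrac12\big(P(t+\rho)+P(t-\rho)\big),\qquad \Phi(P)=\sum_iw_iP^*(t_i),\qquad \Psi(P)=\sum_i\varepsilon_iw_iP(t_i).$$
Note that $P^*\in\mathcal T$. Expanding (16) and using bilinearity, we obtain
$$\Phi(P)Q(0)-\Phi(Q)P(0)+P(\rho)\Psi(Q)-Q(\rho)\Psi(P)=0,\qquad P,Q\in\mathcal T.$$
Take $Q=\cos2t$ and $Q=\cos4t$. Since $\cos2\rho\ne\cos4\rho$, we get
$$P\in\mathcal T,\quad P(0)=P(\rho)=0\quad\Longrightarrow\quad\Phi(P)=\Psi(P)=0.\tag{17}$$

**Step 3: two test functions.** Write $\zeta=\cos^2t$ and $\eta=\cos^2\rho>\frac12$. The space $\mathcal T$ consists of the polynomials in $\zeta$ of degree at most six with zero integral over $0<t<\pi$. For the measure $\frac2\pi(1-\zeta)\,dt$, the moments of $\zeta$ of orders $0,\dots,5$ are
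$$1,\quad\tfrac14,\quad\tfrac18,\quad\tfrac5{64},\quad\tfrac7{128},\quad\tfrac{21}{512}.$$

Consider first $P=(1-\zeta)(\eta-\zeta)(1+\xi\zeta^4)$. Then
$$\frac2\pi\int_0^\pi P\,dt=\eta-\frac14+\frac{7\xi}{128}\Big(\eta-\frac34\Big).$$
If $\eta<\frac34$, this vanishes for some $\xi>0$. But then $\varepsilon_iP(t_i)>0$ for every $i$, contrary to (17). Hence $\eta\ge\frac34$ and $c\ge\frac12$.

Next let $P_\circ=(1-\zeta)(\zeta-\eta)^2(\zeta-c^2)$. Since $c^2\ge\frac14$,
$$\frac2\pi\int_0^\pi P_\circ\,dt\le\frac3{64}-\frac\eta8<0,\qquad\text{whereas}\qquad\int_0^\pi(\zeta-c^2)P_\circ\,dt>0.$$
So $P=P_\circ\,(1+\xi(\zeta-c^2))$ belongs to $\mathcal T$ for some $\xi>0$. It vanishes at $0,\rho,2\rho$ and is positive on $(0,2\rho)\setminus\{\rho\}$. In particular $P^*(0)=P^*(\rho)=0$. Applying (17) to $P$ and to $P^*$, we find
$$0=\Phi(P)-\Psi(P^*)=\sum_{i\ \text{folded}}w_i\big(P(\rho+t_i)+P(\rho-t_i)\big).$$
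Every term is positive, so there are no folded cells. ∎

**Corollary 1.** *Let $N\ge35$, and let $s_1,\dots,s_N$ be interior cells. Then $H^\top H$ is diagonal and nonsingular if and only if $\alpha=\beta=-\frac12$ and the cells are, up to ordering, those in (1). The same holds for $M^\top M$.*

*Proof.* Sufficiency is the result of [9] recalled in the introduction; here $M=2\rho H$.

For necessity, apply Theorem 3 with $w_i=m_i^{-2}$ or $w_i=1$. All masses equal $2\rho$, so the $w_i$ are equal. Then (14) for $l\le N$ determines the first $N$ power sums of the numbers $\cos\tau_i$, and hence the numbers themselves. The midpoints in (1) satisfy these equations. Finally, $\rho<\pi/(2N)$ because the cells are interior. ∎

**Remark 1.** Some restriction on $N$ is necessary in Theorem 3. Let $N=3$, and let $\alpha=\beta$ be arbitrary. Choose a centered interior cell $s_0$ and a cell $s\subset(0,1)$ with $\int_{s_0}P_2\omega<0<\int_sP_2\omega$. Give $-s,s_0,s$ the weights $1,w,1$. Then $G_{01}=G_{12}=0$ by symmetry, and $G_{02}=0$ for a suitable $w>0$.

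### 4.2 A single angular length

For the particular cells (1), the converse of [9] can be strengthened over its whole range of $N$.

**Theorem 4.** *Let $N\ge3$, and take the cells (1) for one value of $\rho$. If the entries $(1,2)$ and $(1,3)$ of $H^\top H$ vanish, then $\alpha=\beta=-\frac12$.*

*Proof.* Write $\langle\cdot\rangle_s$ for the $\omega$-average over a cell $s=[a,b]$ of mass $m$. The two entries are $\sum_i\langle P_1\rangle_{s_i}$ and $\sum_i\langle P_2\rangle_{s_i}$.

Let $\alpha=\gamma-t$ and $\beta=\gamma+t$, so that $P_1=(\gamma+1)x-t$. Put $\ell=\log\frac{1+x}{1-x}$ and $\ell_0=\ell-\langle\ell\rangle_s$. Since $P_1\omega=-\omega_+'/2$ and $\omega_+\ell'=2\omega$, integration by parts gives
$$\frac d{dt}\langle P_1\rangle_s=-1+\langle P_1\ell_0\rangle_s=-\frac1{2m}\big[\omega_+\ell_0\big]_a^b<0,$$
because $\ell_0(a)<0<\ell_0(b)$. The first entry is thus strictly decreasing in $t$. It vanishes at $t=0$ by symmetry, so $\alpha=\beta=\gamma$.

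Now $P_2$ is a positive multiple of $p=(2\gamma+3)x^2-1$, and $p\omega=-(x\omega_+)'$. Put $\ell=-\log(1-x^2)$ and define $\ell_0$ as before. Since $x\omega_+\ell'=2x^2\omega$,
$$\frac d{d\gamma}\langle p\rangle_s=2\langle x^2\rangle_s-\langle p\ell_0\rangle_s=\frac1m\big[x\omega_+\ell_0\big]_a^b.$$
Each cell in (1) is centered or lies on one side of the origin. As $\ell$ increases with $|x|$, the last expression is positive in both cases. Hence $\sum_i\langle p\rangle_{s_i}$ is strictly increasing in $\gamma$. It vanishes at $\gamma=-\frac12$, because $\sum_i\cos2\tau_i=0$. ∎

## 5 Cells containing an endpoint

The quadratic bound fails if the cells may contain $\pm1$. The next construction uses the Jacobi–Gauss–Lobatto grid, which is also mentioned in [7]. Using both intervals determined by each node makes the constant column orthogonal to the others.

**Proposition 2.** *For all $\alpha,\beta>-1$ there is a diagonal configuration of $2N-2$ cells in $[-1,1]$.*

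*Proof.* Let $x_i$ and $\sigma_i$, $i=1,\dots,N-1$, be the nodes and weights of the Gaussian formula for $\omega_+$. Let $m_i^-$ and $m_i^+$ be the masses of $[-1,x_i]$ and $[x_i,1]$. Give these cells the respective weights
$$w_i^\mp=\frac{\sigma_i\,m_i^\pm}{(m_i^-+m_i^+)\,\omega_+(x_i)^2}.$$
For $k\ge1$, the two cells have opposite moments, and $w_i^-m_i^-=w_i^+m_i^+$. Hence $G_{0k}=0$, while clearly $G_{00}>0$. For $j,k\ge1$, (2) gives
$$4jk\,G_{jk}=\sum_i\sigma_iu_{j-1}(x_i)u_{k-1}(x_i)=\int_{-1}^1u_{j-1}u_{k-1}\omega_+\,dx.$$
This is zero for $j\ne k$ and positive for $j=k$. ∎

Nevertheless, large square configurations remain impossible.

**Theorem 5.** *For each $(\alpha,\beta)\ne(-\frac12,-\frac12)$ there is $N_0(\alpha,\beta)$ such that, for $N\ge N_0(\alpha,\beta)$, no diagonal configuration consists of $N$ cells in $[-1,1]$.*

*Proof.* Suppose that such a configuration exists with $N\ge35$. Call a cell *one-sided* if it is $[-1,x_i]$ or $[x_i,1]$ with $|x_i|<1$. Put $\varepsilon_i=1$ in the first case and $\varepsilon_i=-1$ in the second. Its moment of order $k\ge1$ is $-\varepsilon_i\omega_+(x_i)u_{k-1}(x_i)/(2k)$. The cell $[-1,1]$ contributes only to $G_{00}$. Let
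$$\sigma=\sum_{i\ \text{one-sided}}w_i\,\omega_+(x_i)^2\,\delta_{x_i}.$$

**Step 1: there are no interior cells.** Otherwise, by Theorem 1, $\alpha=\beta$ and they are all centered. By (7) with $d=1$, there are at least $T$ of them. So $\sigma$ has at most $(N+4)/2$ atoms.

Centered cells have zero moments of odd order. Hence $\int u_ju_k\,d\sigma=0$ for $j,k\le N-2$ of opposite parity. The difference between $\sigma$ and its reflection therefore annihilates $\Pi_{2N-4}$. It has at most $N+4$ atoms, so it is zero.

Thus the $x_i^2$ take at most $(N+6)/4$ values. Since $u_{k-1}$ is even for odd $k$, the $\lfloor N/2\rfloor$ columns of odd order have rank at most $(N+6)/4$. This contradicts nonsingularity.

**Step 2: the one-sided cells alternate.** The columns of order $k\ge1$ are independent, so there are at least $N-1$ distinct points $x_i$. The equations $G_{0k}=0$ give
$$\sum_iw_i\varepsilon_im_i\,\omega_+(x_i)\,p(x_i)=0,\qquad p\in\Pi_{N-2}.\tag{18}$$
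If there were exactly $N-1$ points, one of them would be an endpoint of a single cell, and its Lagrange polynomial would violate (18). So we may assume $x_1<\dots<x_N$.

By (18), the function $\chi(x_i)=\varepsilon_im_i/\omega_+(x_i)$ is orthogonal to $\Pi_{N-2}$ in the $N$-dimensional space $L^2(\sigma)$. It therefore has $N-1$ sign changes, that is, the $\varepsilon_i$ alternate. Counting dimensions, we also get $\Pi_{N-3}^\perp=\chi\Pi_1$ and $\Pi_{N-4}^\perp=\chi\Pi_2$.

The products $u_ju_k$ with $j<k\le N-2$ have all degrees from $1$ to $2N-5$. Both $\sigma$ and $\omega_+dx$ annihilate them. So, on $\Pi_{2N-5}$, the measure $\sigma$ is a positive multiple of $\omega_+dx$. It follows that $u_{N-2}\perp\Pi_{N-3}$ and $P_{N-1}\perp\Pi_{N-4}$ in $L^2(\sigma)$, whence
$$u_{N-2}\in\chi\Pi_1,\qquad P_{N-1}\in\chi\Pi_2\qquad\text{on }\{x_1,\dots,x_N\}.\tag{19}$$

**Step 3: a Sonin function.** Following the classical device in [12, Section 7.31], put
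$$U(x)=\int_{-1}^xP_{N-1}\,\omega,\qquad S=\lambda_{N-1}U^2+\omega\omega_+P_{N-1}^2.$$
By (2), $\lambda_{N-1}U=-\omega_+P_{N-1}'$. Since $P_{N-1}$ has simple zeros, $S>0$ on $(-1,1)$. Moreover $S'=(\omega\omega_+)'P_{N-1}^2$, so
$$|(\log S)'|\le|(\log\omega\omega_+)'|.$$
By (2) and (19), there is $R\in\Pi_4$ with $(1-x_i^2)S(x_i)=m_i^2R(x_i)$ for all $i$.

Let $m=\int_{-1}^1\omega$. Fix a nondegenerate compact interval $I\subset(-1,1)$, independent of $N$, such that
$$\int_{-1}^x\omega<\frac m3\ \text{ for }x\in I,\qquad \int_I|(\log\omega\omega_+)'|<\log4.$$
With $S_0=\min_IS$, we have $S_0\le S<4S_0$ on $I$. For $x_i\in I$, the ratio $S(x_i)/m_i^2$ exceeds $9S_0/m^2$ if $\varepsilon_i=1$ and is smaller than $9S_0/m^2$ if $\varepsilon_i=-1$. The polynomial $R-9S_0(1-x^2)/m^2\in\Pi_4$ thus alternates strictly in sign at the points $x_i\in I$. So $I$ contains at most five of them.

On the other hand, fix six disjoint open subintervals $I_j$ of $I$. By the Weierstrass theorem there are polynomials $p_j$, negative on $[-1,1]\setminus I_j$, with $\int p_j\omega_+>0$. Once $2N-5\ge\max_j\deg p_j$, we have $\int p_j\,d\sigma>0$, so each $I_j$ contains some $x_i$. This is a contradiction. ∎

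## 6 Conclusions and Future Work

When a Jacobi weight is paired with its own orthogonal polynomials, the discrete orthogonality of Gaussian quadrature extends to large square systems of interval data only for the Chebyshev weight of the first kind. For $N\ge35$ we have described all such systems with interior cells. Every other Jacobi weight requires a number of interior cells of order $N^2$.

Several quantitative questions remain. We do not know the smallest threshold that can replace $35$ in Theorem 3, nor whether $n_{\alpha,\beta}(N)/N^2$ converges. For cells that may contain $\pm1$, the least number lies between $N+1$ and $2N-2$ for non-Chebyshev parameters and large $N$. Its exact value, and a bound for $N_0(\alpha,\beta)$ uniform in the parameters, are open.
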